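\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}{Claim}
\newcommand{\R}{\mathbb R}
\newcommand{\cw}{\mathcal W}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\BErr}{B-Err}
\DeclareMathOperator{\conv}{conv}

\title{The bandit error rate of multiclass linear separators\\ in every dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online learning of linear separators in $\R^d$ with $k$ labels and margin $\frac1D$. Daniely and Helbertal (2013) showed that, under bandit feedback, the optimal number of mistakes is about $kD^2$ if $D^2\le d$, and about $k^2d$ if $D^2$ is a large enough polynomial in $k$ times $d$. We give matching lower and upper bounds on the whole range in between. For all $d,k\ge2$ and $1\le D^2\le k^5d$, the optimal expected number of mistakes is, up to a universal constant factor,
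\[
k\cdot\min\left\{D^{\frac{2(d-1)}{d+3}},\;\; kd\,\log_k\left(1+\frac{D^2\ln k}{kd}\right)\right\}.
\]
Thus, with many labels, the bound $kD^2$ is tight already in dimension $\log D$, and is polynomially loose in every fixed dimension. It also follows that the $k^2d$ lower bound of Daniely and Helbertal fails in the plane under its stated hypothesis.

We also determine the agnostic rate up to a logarithmic factor. We determine the full information rate up to a constant factor, except in one range where a factor of $\log d$ remains. Depending on the margin and the dimension, the price of bandit information for this class can be $\Theta(k)$, $\Theta(k/\log k)$ or $\Theta(k/d)$.
\end{abstract}

\section{Introduction}
A multiclass linear separator assigns a weight vector to each of $k$ labels, and classifies an instance $x\in\R^d$ by the largest inner product. Suppose that a sequence of examples in the unit ball is separated with margin $1$ by a weight matrix of Frobenius norm $D$. If every true label is revealed, the Perceptron errs at most $2D^2$ times. Kakade et al.\ (2008) asked how many mistakes are needed in the \emph{bandit} scenario, where the learner is only told whether it was right.

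Daniely and Helbertal (2013), henceforth DH, answered this question at two extremes. In high dimension the answer is $\tilde\Theta(kD^2)$, and for small margins it is $\tilde\Theta(k^2d)$. One might expect the smaller of the two to be the answer in general. We show that this is false, because there is a third regime.

The reason is geometric. A label can be correct only if its weight vector protrudes by $1$ from the convex hull of the others. In low dimension, many protruding vertices require a large polytope, and so only $O(D^{2(d-1)/(d+3)})$ labels can be in use at once. We show that this is the only missing constraint, and obtain the bandit error rate up to a universal constant. For example, for $d=3$ and $D=\sqrt k$, the earlier theorems give the bounds $\Omega(k)$ and $O(k^2)$, and the rate is $\Theta(k^{3/2})$. Like DH, we place no restriction on running time.

\subsection{Related Work}
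{\bf General classes.} For deterministic learners, bandit feedback multiplies the mistake bound by $O(k\log k)$ (Auer and Long, 1999; DH), and this is tight (Long, 2020; Geneson, 2021). For randomized learners and a single correct label, Filmus et al.\ (2024) improved the factor to $O(k)$. We use their method to turn full information learners into a bandit learner.

{\bf Linear separators.} Applied to the Perceptron, the method of Filmus et al.\ gives $O(kD^2)$ mistakes. Kakade et al.\ (2008) gave the bound $O(k^2d\log(dD))$. DH proved the lower bounds $\Omega(k\min\{d,D^2\})$ and, for small margins, $\Omega(k^2d)$. Beygelzimer et al.\ (2019) gave efficient algorithms. They also proved an $\Omega(kD^2)$ lower bound under a stronger notion of separability, in a space chosen by the adversary. We know of no earlier bounds that match in the intermediate range, in either scenario.

{\bf Convex geometry.} The exponent $\frac{d-1}2$ governs the approximation of convex bodies by polytopes (Dudley, 1974; Bronshtein and Ivanov, 1975) and their metric entropy (Bronshtein, 1976). Arya et al.\ (2023) constructed coverings by $2^{O(d)}\epsilon^{-(d-1)/2}$ Macbeath regions. Claim~\ref{c:active} below adapts the argument of Dudley and of Bronshtein and Ivanov. Claim~\ref{c:net} is a version of the covering theorem of Arya et al., which we prove in the form that we need.

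\section{Our Results}
\subsection{Problem setting and Background}
{\bf Setting.} Throughout, $d,k\ge2$ and $D\ge1$. All constants, including those hidden in $O,\Omega,\Theta$, are universal. Let $B^d$ be the Euclidean unit ball. Let $\cw=\cw^{d,k}(D)$ be the set of $k\times d$ matrices $W$ whose rows satisfy $\sum_y\|w_y\|^2\le D^2$. We say that $W$ \emph{realizes} $(x,y)\in B^d\times[k]$ if
\[
\ip{w_y-w_{y'},x}\ge1\qquad\text{for all }y'\ne y .
\]
A sequence of examples is \emph{realizable} if one $W\in\cw$ realizes all of them.

In round $t$ the learner sees $x_t$ and predicts $\hat y_t$, possibly at random. A full information learner then sees $y_t$, and a bandit learner sees only $1(\hat y_t=y_t)$. We write $\Err$ and $\BErr$ for the least expected number of mistakes that such learners can guarantee on all realizable sequences. The rate $\Err$ is within a factor of $2$ of the Littlestone dimension of $\cw$ (Daniely et al., 2011).

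{\bf Lists of labels.} DH allow a list $Y_t\subseteq[k]$ of correct labels, with feedback $1(\hat y_t\in Y_t)$. Such a sequence is realizable if one can pick $y_t\in Y_t$ so that the sequence $(x_t,y_t)$ is realizable. We write $\BErr^r_{\rm list}$ for the resulting rate. The agnostic rate $\BErr^a_{\rm list}(T)$ concerns arbitrary sequences of length $T$. It is the least guaranteed expected excess of the learner's mistakes over the minimum of $\sum_t1(y_t\notin Y_t)$, taken over all realizable sequences $(x_t,y_t)$ with the same instances.

{\bf The parameters.} Define
\[
\Lambda=D^{\frac{2(d-1)}{d+3}},\qquad P=\frac{kd}{\ln k},\qquad
\Gamma=P\ln\left(1+\frac{D^2}{P}\right),\qquad M=\min\{\Lambda,\Gamma\}.
\]

\subsection{Results}
Our main result determines the bandit error rate.

\begin{theorem}\label{t:bandit}
If $D^2\le k^5d$ then $\BErr=\Theta(kM)$. The lower bound uses sequences of length at most $2kM$, and the upper bound holds for every $D$. If $\Lambda\le k$, the rate is $\Theta(k\Lambda)$.
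\end{theorem}

Consequently, the dimension-free bound $O(kD^2)$ is tight if and only if
\[
d=\Omega\left(\log D+\frac{D^2\log k}{k}\right).
\]
For $k\ge D^2$ this reads $d=\Omega(\log D)$, whereas the construction of DH needs $d=\Omega(D^2)$. In dimensions $2,3,4,5$, with $k\ge\Lambda$, the rates are $kD^{2/5}$, $kD^{2/3}$, $kD^{6/7}$ and $kD$.

The same parameter governs the model of DH.

\begin{theorem}\label{t:list}
If $D^2\le k^5d$ and $T\ge2kM$, then
\[
\Omega(kM)\le\BErr^r_{\rm list}\le O(kM\log k),\qquad
\Omega\big(\sqrt{kMT}\big)\le\BErr^a_{\rm list}(T)\le O\big(\sqrt{kMT\log(kT)}\big).
\]
The first upper bound is attained by a deterministic learner.
\end{theorem}

Theorem 2.4 of DH consists of the same four bounds, with $\min\{d,\lfloor D^2\rfloor\}$ in the lower bounds and $D^2$ in the upper bounds. Both quantities can therefore be replaced by $M$.

Theorem 2.5 of DH asserts that $\BErr^r_{\rm list}\ge\lfloor d/2\rfloor k(k-1)/4$ whenever $D^2\ge k^3d$. This needs a correction. For $d=2$ and $D^2=2k^3$, Theorem~\ref{t:list} gives
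\[
\BErr^r_{\rm list}=O(k^{8/5}\log k).
\]
The matrix in their proof has squared norm $k^5\lfloor d/2\rfloor$, and their conclusion is valid from that value of $D^2$ on. By Theorem~\ref{t:bandit}, $D^2=\Omega(k^5)$ is indeed necessary for $\BErr=\Omega(k^2)$ in the plane. For $d\ge3$ and $D^2=k^3d$ we have $M=\Theta(kd)$, so in those dimensions our construction recovers their assertion up to a constant factor.

To find the price of bandit information we also need the full information rate. Put
\[
\Lambda_*=\min\{\Lambda,\,D^2/d\},\qquad U=kd\ln\left(1+\frac{\Lambda_*}{k}\right).
\]

\begin{theorem}\label{t:full}
For all $d,k,D$ we have $\Omega(U/\log d)\le\Err\le O(U)$. Moreover, $\Err=\Theta(U)$ unless $d^{(d-1)/8}<\min\{k,\Lambda_*\}<d^{(d-1)/2}$.
\end{theorem}

In particular, $O(d\,D^{2(d-1)/(d+3)})$ mistakes suffice for any number of labels. This improves the Perceptron bound polynomially in every fixed dimension.

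\begin{corollary}\label{t:price}
The price of bandit information satisfies
\[
\frac{\BErr}{\Err}=
\begin{cases}
\Theta(k)&\text{if } d\ge\ln k\text{ and }D^2\le kd/\ln k,\\
\Theta(k/\log k)&\text{if } d\ge\ln k\text{ and }kd\ln k\le D^2\le k^5d,\\
\Theta(k/d)&\text{if } d^{d/2}\le\Lambda\le k .
\end{cases}
\]
\end{corollary}

\subsection{Proof techniques}
For their small margin lower bound, DH hide a permutation of the labels on each of $\lfloor d/2\rfloor$ orthogonal circles. We replace the circles by spherical codes, and choose their dimension according to $D$. Most of the work in Theorem~\ref{t:bandit} goes into showing that no adversary does better.

To this end we describe the rows of $W$ as an unlabeled set, and leave the labels to be learned by memorization. We approximate the convex hull of the rows at finer and finer scales. Each approximation supplies a small net, adapted to its boundary, in which the next one is written. When $\Lambda\le k$, the whole description takes $O(d\Lambda)$ bits.

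For the lower bound in Theorem~\ref{t:full}, each pair of labels must cause $\Omega(d)$ mistakes. This requires instances far from the center of the pair's region, in $\Omega(d)$ directions, and an arbitrary packing of the regions need not leave room for them. We construct a packing that does, and whose radius is optimal up to a constant. It stacks binary codes whose relative distance decreases as the scale grows.

\section{Proofs}
We write $n=d-1$, so that $D^2=\Lambda^{1+4/n}$. The letters $c,C$ denote positive universal constants, which may change from line to line.

\subsection{Theorem \ref{t:bandit}: the lower bound}
A \emph{free system} is a set of instances, divided into groups of size at most $k$, such that every labeling that is injective on each group is realizable.

\begin{claim}\label{c:blocks}
Let $b\ge1$, $s\ge2$ and $1\le m\le k$ be integers with $bs\le d$ and $4b\,m^{1+4/(s-1)}\le D^2$. Then there is a free system with $b$ groups of size $m$.
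\end{claim}
\begin{proof}
Let $\epsilon=m^{-1/(s-1)}$. By comparing volumes, a maximal $\epsilon$-separated subset of $B^{s-1}$ has at least $m$ points. Lifting them to a hemisphere gives unit vectors $v_1,\dots,v_m\in\R^s$ with $\ip{v_i,v_{i'}}\le1-\epsilon^2/2$ for $i\ne i'$. Place a copy of these vectors in each of $b$ disjoint blocks of $s$ coordinates.

Given a labeling, define $w_y$ block by block. It equals $2v_i/\epsilon^2$ if the copy of $v_i$ in that block has label $y$, and $0$ if $y$ is not used there. On each instance the correct label scores $2/\epsilon^2\ge2$, and every other label scores at most $2/\epsilon^2-1$. Finally, $\|W\|_F^2=4bm/\epsilon^4\le D^2$.
\end{proof}

\begin{claim}\label{c:free}
If $D^2\le k^5d$, there is a free system with $E=\lceil M/32\rceil$ instances.
\end{claim}
\begin{proof}
A subset of a free system is free, so it suffices to find one with at least $M/32$ instances. If $\Lambda\le32$, take a single unit vector. If $32<\Lambda\le4k$, apply Claim~\ref{c:blocks} with $b=1$, $s=d$ and $m=\lfloor\Lambda/4\rfloor$. In both cases we get at least $\Lambda/32$ instances.

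Suppose that $\Lambda>4k$. Let $b\le d/2$ be the largest integer for which Claim~\ref{c:blocks} applies with $m=k$ and $s=\lfloor d/b\rfloor$. It exists because $b=1$ qualifies. We show that $\Gamma\le32bk$. If $b=\lfloor d/2\rfloor$, then
\[
\Gamma\le P\ln(1+k^4\ln k)\le5kd\le15bk .
\]
Otherwise $b+1\le d/2$ does not qualify. Since $\lfloor\frac d{b+1}\rfloor-1\ge\frac d{3(b+1)}\ge\frac d{6b}$, we get $D^2<8bk\cdot k^{24b/d}$. With $u=bk/P$ this reads $D^2/P<8ue^{24u}$. Hence $1+D^2/P\le e^{32u}$, and $\Gamma\le32uP=32bk$.
\end{proof}

We now run the adversary of DH on this system. It goes over the groups, and in each group over the instances. The label of the $i$th instance of a group is uniform among the $k-i+1$ labels not yet used in the group, and the instance is shown $k-i$ times. Even given all earlier labels, the first $t$ guesses are all wrong with probability at least $1-\frac t{k-i+1}$. So the instance causes at least $\frac{k-i}2$ mistakes in expectation, and a group of size $m\le k$ causes at least
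\[
\sum_{i=1}^m\frac{k-i}2\ge\frac{m(k-1)}4 .
\]
Therefore $\BErr\ge E(k-1)/4\ge kM/256$. Since $M\ge\ln2$, we have $E\le2M$, and the sequence has length at most $2kM$. When $\Lambda\le k$, the first two cases of Claim~\ref{c:free} give $\BErr\ge k\Lambda/256$ in the same way.

\subsection{Theorem \ref{t:bandit}: the upper bound}
An \emph{$(N,r)$-cover} is a set of $N$ deterministic full information algorithms with the following property: for every $W\in\cw$, one of them makes at most $r$ mistakes on every sequence realized by $W$. The next claim is essentially due to Filmus et al.\ (2024). We include a proof because our class is real-valued.

\begin{claim}\label{c:reduction}
Given an $(N,r)$-cover, $\BErr\le4k(3r+\log_kN)$ and $\BErr^r_{\rm list}\le2k\ln k\,(3r+\log_kN)$. The second bound is attained deterministically.
\end{claim}
\begin{proof}
A \emph{state} is an algorithm from the cover together with a history of examples fed to it. A state with a history of length $i$ has weight $k^{-3i}$. We start with the $N$ algorithms and empty histories. Given $x$, let $p_y$ be the fraction of the total weight that predicts $y$.
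\begin{itemize}
\item If $\max_yp_y\ge k^{-1/2}$, predict a maximizer $\hat y$. If this is wrong, replace each state that predicted $\hat y$ by its $k-1$ extensions by $(x,y)$, $y\ne\hat y$. The total weight is multiplied by at most $1-p_{\hat y}/2$.
\item Otherwise predict a uniformly random $\hat y$. If this is right, append $(x,\hat y)$ to each state that predicted another label. The total weight is multiplied by at most $k^{-1/2}+k^{-3}\le k^{-1/4}$.
\end{itemize}
No other updates are made. Suppose that $W$ realizes the sequence. There is always a state consisting of the algorithm that is good for $W$ and a history realized by $W$, on every example of which the algorithm erred. This state has weight at least $k^{-3r}$. So the logarithm of the total weight drops by at most $\ln N+3r\ln k$ in all.

A mistake in the first case lowers the logarithm by at least $\frac1{2\sqrt k}\ge\frac{\ln k}{4k}$. A round in the second case lowers it by at least $\frac{\ln k}{4k}$ in expectation. This proves the first bound. With lists, always act as in the first case. The good state survives as before, and each mistake lowers the logarithm by at least $\frac1{2k}$.
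\end{proof}

We use two covers. The first is standard.

\begin{claim}\label{c:perceptron}
For every $Q>0$ there is a cover with $r\le3Q\ln(1+D^2/Q)$ and $\ln N\le2kd\ln(1+D^2/Q)$.
\end{claim}
\begin{proof}
Consider the Perceptron that adds $\frac12(e_y-e_{\hat y})x^\top$ to its matrix after a mistake. Each update lowers the squared distance to a realizing $W$ by at least $\frac12$. Started at $W_0$, it therefore makes at most $2\|W-W_0\|_F^2$ mistakes. If $D^2\le Q$, use only $W_0=0$. Otherwise let $W_0$ range over a $\sqrt Q$-net of $\cw$ of size at most $(1+2D/\sqrt Q)^{kd}$. In both cases $r=2\min\{Q,D^2\}$, and the bounds follow.
\end{proof}

The second cover is constructed in the next subsection.

\begin{claim}\label{c:geometric}
There is a cover with $r\le\min\{k,C\Lambda\}$ and $\ln N\le Ckd\ln(1+\Lambda/k)$.
\end{claim}

Claim~\ref{c:perceptron} with $Q=P$ gives $r+\log_kN\le5\Gamma$. If $d\le\ln k$, Claim~\ref{c:geometric} gives $r+\log_kN\le C\Lambda$. If $d\ge\ln k$, then $P\le e^{2d}$. In that case put $\alpha=\frac{d-1}{d+3}\ge\frac15$. The inequality $\ln(1+t)\le t^\alpha/\alpha$ gives
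\begin{equation}\label{e:gamma}
\Gamma\le5P^{4/(d+3)}\Lambda\le5e^8\Lambda .
\end{equation}
So in all cases there is a cover with
\begin{equation}\label{e:cover}
r+\log_kN=O(M),
\end{equation}
and Claim~\ref{c:reduction} completes the proof of Theorem~\ref{t:bandit}.

\subsection{Claim \ref{c:geometric}}
Call a row $w_y$ of $W$ \emph{active} if $W$ realizes some example with label $y$. Active rows are distinct. Note that if $W$ realizes $(x,y)$, then it realizes $(x/\|x\|,y)$.

\begin{claim}\label{c:active}
Every $W\in\cw$ has at most $2^{15}\Lambda$ active rows.
\end{claim}
\begin{proof}
Let there be $m\ge3$ active rows. At least $m/2$ of them have norm at most $\rho=D\sqrt{2/m}$. For each such row choose a unit vector $x_y$ such that $W$ realizes $(x_y,y)$. Choose $t_y\ge\rho$ such that $z_y=w_y+t_yx_y$ has norm $2\rho$. For two such rows,
\[
\ip{z_y-z_{y'},w_y-w_{y'}}\ge\|w_y-w_{y'}\|^2+2\rho\ge2\sqrt{2\rho}\,\|w_y-w_{y'}\|.
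\]
So the unit vectors $z_y/2\rho$ are $\epsilon$-separated for $\epsilon=\sqrt{2/\rho}$, and in particular $\epsilon\le2$. The open balls of radius $\epsilon/2$ around them are disjoint and lie in a shell around the unit sphere. Hence
\[
\frac m2\le\left(\frac2\epsilon+1\right)^d-\left(\frac2\epsilon-1\right)^d\le2d\left(\frac4\epsilon\right)^n\le\left(\frac{16}\epsilon\right)^n=(128\rho)^{n/2}.
\]
Substituting the value of $\rho$ gives $(m/2)^{1+4/n}\le2^{14}D^2$.
\end{proof}

For a compact set $K$ let $h_K(x)=\max_{w\in K}\ip{w,x}$. We write $|K|$ for volume and $\omega_d=|B^d|$. We need two classical inequalities. An origin-symmetric convex body $Z\subset\R^d$ and its polar satisfy $|Z||Z^\circ|\ge c^d\omega_d^2$ (Bourgain and Milman, 1987). Every convex body $A\subset\R^d$ satisfies $|A-A|\le4^d|A|$ (Rogers and Shephard, 1957).

\begin{claim}\label{c:net}
Let $K\subseteq\rho B^d$ be nonempty, compact and convex, let $0<\delta\le2\rho$ and let $0<\eta\le1$. Put
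\[
g_w(x)=h_K(x)+\delta\|x\|-\ip{w,x}.
\]
There is a set $\mathcal N\subseteq K$ of at most $(C/\eta)^d(\rho/\delta)^{n/2}$ points such that every $w\in K$ has some $a\in\mathcal N$ with $|\ip{a-w,x}|\le\eta\,g_w(x)$ for all $x$.
\end{claim}
\begin{proof}
By scaling, assume that $\rho=1$. Let $K'=K+\frac\delta2B^d\subseteq2B^d$. This is the set of $w$ with $g_w(x)\ge\frac\delta2\|x\|$ for all $x$. For $w\in K'$ define
\[
A_w=\{x:g_w(x)\le1\},\qquad Z_w=\{u:|\ip{u,x}|\le g_w(x)\text{ for all }x\}.
\]
The polar of $Z_w$ is $\conv(A_w\cup-A_w)\subseteq A_w-A_w$, so $|Z_w||A_w|\ge c^d\omega_d^2$. Let $t=\eta/4$. By definition,
\begin{equation}\label{e:stable}
w'\in w+tZ_w\quad\Longrightarrow\quad(1-t)g_w\le g_{w'}\le(1+t)g_w .
\end{equation}

Let $\mathcal N\subseteq K$ be maximal such that the sets $a+tZ_a$, $a\in\mathcal N$, are disjoint. It is finite, since $Z_a\supseteq\delta B^d$. For $w\in K$, the set $w+tZ_w$ meets one of these sets. By (\ref{e:stable}), $g_a\le\frac{1+t}{1-t}g_w\le2g_w$, and so
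\[
|\ip{a-w,x}|\le t\,(g_a(x)+g_w(x))\le\eta\,g_w(x).
\]

It remains to count. By (\ref{e:stable}), every $w\in a+tZ_a$ lies in $K'$ and has $|Z_w|\le2^d|Z_a|$. Hence $\int_{a+tZ_a}|A_w|\,dw\ge(c\eta)^d\omega_d^2$ for each $a\in\mathcal N$. So it suffices to show that
\[
G=\{(w,x):w\in K',\ g_w(x)\le1\}\subset\R^{2d}
\]
has volume at most $C^d\omega_d^2\delta^{-n/2}$.

On $G$ we have $\|x\|\le2/\delta$. The part with $\|x\|\le4$ has volume at most $8^d\omega_d^2$, which is within the bound because $\delta\le2$. Consider the part with $\lambda\le\|x\|\le2\lambda$, where $\lambda$ is a power of two and $4\le\lambda\le2/\delta$. Replace $x$ by the variable $z=w+x/\lambda\in4B^d$, and let $p$ be the point of $K'$ nearest to $z$. As in Carlier's (2023) refinement of the Fenchel--Young inequality,
\[
1\ge g_w(x)\ge\ip{p-w,x}=\lambda\|p-w\|^2+\lambda\ip{p-w,z-p},
\]
and both terms are nonnegative. Thus $\|p-w\|\le\lambda^{-1/2}\le\frac12$. Since $\|z-w\|\ge1$, also $\|z-p\|\ge\frac12$. For a given $z$, the point $w$ therefore lies in the intersection of a ball of radius $\lambda^{-1/2}$ with a slab of width $2/\lambda$. The volume of this part of $G$ is at most
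\[
\lambda^d\cdot4^d\omega_d\cdot\omega_n\lambda^{-n/2}\cdot\frac2\lambda\le C^d\omega_d^2\lambda^{n/2},
\]
where we used $\omega_n\le d\,\omega_d$. Summing the geometric series over $\lambda$ finishes the proof.
\end{proof}

Next we round a set of $m$ points. The error in a direction $x$ may be large only for points whose score on $x$ is far from the top.

\begin{claim}\label{c:round}
For every integer $m\ge1$ and $\rho>0$ there is a family $\mathcal F(m,\rho)$ of finite subsets of $\R^d$, of cardinality at most $\exp\big(Cmd\ln(2+\rho m^{-2/n})\big)$, with the following property. Every $V\subseteq\rho B^d$ with at most $m$ points has a map $w\mapsto\hat w$ whose image $\hat V$ belongs to $\mathcal F(m,\rho)$, and such that
\begin{equation}\label{e:round}
|\ip{\hat w-w,x}|\le\tfrac14\big(1+h_V(x)-\ip{w,x}\big)\qquad\text{for all }w\in V,\ \|x\|=1 .
\end{equation}
\end{claim}
\begin{proof}
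We include the empty set in the family, and assume that $V\ne\emptyset$. Call a compact convex set $K$ a \emph{$\delta$-envelope} if $V\subseteq K\subseteq\rho B^d$ and $h_K\le h_V+\delta$ on unit vectors. Fix in advance one net from Claim~\ref{c:net} for each triple $(K,\delta,\eta)$. Rounding $V$ to the net of a $\delta$-envelope gives, for unit $x$,
\begin{equation}\label{e:step}
|\ip{\hat w-w,x}|\le\eta\big(2\delta+h_V(x)-\ip{w,x}\big).
\end{equation}
This implies $|h_{\hat V}(x)-h_V(x)|\le2\eta\delta$. Hence $(\conv\hat V+2\eta\delta B^d)\cap\rho B^d$ is a $4\eta\delta$-envelope, and it depends on $V$ only through $\hat V$.

Start with the $2\rho$-envelope $\rho B^d$ and iterate with $\eta=\frac18$. At step $i\ge0$ we have $\delta_i=2^{1-i}\rho$. The net has at most $(C_12^{i/2})^n$ points for a constant $C_1\ge2$, because $d\le2n$. Let $I$ be the first index with $(C_12^{I/2})^n\ge m$. The nets of steps $0,\dots,I-1$ have at most $4m$ points in total, so these steps have at most $2^{4m}$ possible outcomes. The choice of $I$ also gives
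\[
\delta_I\le2C_1^2\rho m^{-2/n}\qquad\text{and}\qquad(\rho/\delta_I)^{n/2}\le2^{In/2}\le m .
\]

At step $I$, round for the last time, with $\eta=1/(8+8\delta_I)$. Then (\ref{e:step}) implies (\ref{e:round}). The last net has at most $(C/\eta)^dm$ points, so it has at most $(e(C/\eta)^d)^m$ subsets of size at most $m$. Let $\mathcal F(m,\rho)$ consist of all possible final outcomes.
\end{proof}

\begin{proof}[Proof of Claim \ref{c:geometric}]
Let $m_0=\min\{k,\lfloor2^{15}\Lambda\rfloor\}$ and $R=D/\sqrt{m_0}$. Given $W$, let $V_0$ be the set of active rows of norm at most $2R$. For $i\ge1$, let $V_i$ be the set of active rows with norm in $(2^iR,2^{i+1}R]$. Then $V_i$ has at most $m_i=\lfloor m_04^{-i}\rfloor$ points, by Claim~\ref{c:active} for $i=0$ and by the norm constraint for $i\ge1$.

For each $i$ with $m_i\ge1$, round $V_i$ using $\mathcal F(m_i,2^{i+1}R)$. Let $S=\bigcup_i\hat V_i$. Since $m_i\ge m_04^{-i}/2$,
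\[
2^{i+1}Rm_i^{-2/n}\le2^{5i+3}Rm_0^{-2/n}=2^{5i+3}(\Lambda/m_0)^{\frac12+\frac2n}.
\]
So the number $N$ of possible sets $S$ satisfies
\[
\ln N\le Cm_0d\sum_{i\ge0}4^{-i}\big(i+\ln(2+\Lambda/m_0)\big)\le Cm_0d\ln(2+\Lambda/m_0)\le Ckd\ln(1+\Lambda/k).
\]
For the last step, note that $m_0=k$ if $\Lambda\ge k$, and that $\Lambda\le m_0\le2^{15}\Lambda$ otherwise.

The algorithm associated with $S$ keeps a label for each point of $S$, initially arbitrary. On an instance $x$ it finds the point of $S$ with the largest inner product with $x$, predicts its label, and then overwrites that label with the true one.

Suppose that $W$ realizes $(x,y)$. We may assume that $\|x\|=1$. Put $h=\ip{w_y,x}$, so that $h_{V_i}(x)\le h$ for every nonempty $V_i$. By (\ref{e:round}), $\ip{\hat w_y,x}\ge h-\frac14$. Any other active row $w$ has $\ip{w,x}=h-\gamma$ with $\gamma\ge1$, and so
\[
\ip{\hat w,x}\le h-\gamma+\tfrac14(1+\gamma)\le h-\tfrac12 .
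\]
Thus the algorithm selects $\hat w_y$, and no other active row is rounded to this point. It errs at most once per active row, that is, at most $m_0$ times.
\end{proof}

\subsection{Theorem \ref{t:list}}
The realizable bounds follow from Theorem~\ref{t:bandit}, Claim~\ref{c:reduction} and (\ref{e:cover}).

For the agnostic upper bound we follow Ben-David et al.\ (2009) and DH. Take a cover satisfying (\ref{e:cover}). An expert consists of an algorithm from the cover, at most $r$ rounds, and a label for each of these rounds. In these rounds it predicts the given label and feeds the example to the algorithm. In the other rounds it predicts as the algorithm does and feeds it nothing. Every realizable labeling of $x_1,\dots,x_T$ is predicted by some expert: take the good algorithm, and correct it whenever it would deviate from that labeling. There are at most $N'=N(1+kT)^r$ experts. The algorithm Exp4 of Auer et al.\ (2002) has expected regret $O(\sqrt{kT\ln N'})$ against $N'\ge2$ experts, and here $\ln N'=O(M\log(kT))$.

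For the lower bound, take the free system of Claim~\ref{c:free}. Show each of its $E$ instances $\tau=\lfloor T/E\rfloor\ge k$ times in a row. Fill any remaining rounds with one of the instances and the list $[k]$. Each instance receives an independent, uniformly random \emph{favored} label. Labels enter the lists independently, the favored one with probability $\frac12+\epsilon$ and the others with probability $\frac12$, where $\epsilon=\frac1{16}\sqrt{k/\tau}$.

On each instance this is the distribution analyzed by Auer et al.\ (2002, Lemma A.1 and the proof of Theorem A.2). They show that the expected fraction of the rounds in which any learner predicts the favored label is at most
\[
\frac1k+\frac12\sqrt{-\frac\tau k\ln(1-4\epsilon^2)}\le\frac1k+\frac18 .
\]

For the comparator, give an instance its favored label unless that label is favored by an earlier instance of its group. Complete this to a labeling that is injective on each group, and hence realizable. The $i$th instance of a group misses its favored label with probability at most $(i-1)/k$. So the expected fraction of instances that get their favored label is at least $\frac12+\frac1{2k}$. This exceeds $\frac1k+\frac18$ by at least $\frac18$. The expected regret is therefore at least $\epsilon\tau E/8=\Omega(\sqrt{kMT})$.

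\subsection{Theorem \ref{t:full}}
Given an $(N,r)$-cover, Weighted Majority (Littlestone and Warmuth, 1994) makes $O(r+\ln N)$ mistakes. The better of Claim~\ref{c:geometric} and Claim~\ref{c:perceptron} with $Q=kd$ gives $\Err=O(U)$.

For the lower bound we hide $j$ binary searches around each point of a packing. Let $\pi$ be the projection of $\R^n$ onto its first $j$ coordinates.

\begin{claim}\label{c:search}
Let $1\le j\le n$, $\sigma>0$ and $R\ge1$. Let $S\subseteq RB^n$ consist of $m\le k/2$ points, and suppose that every difference $u$ of two distinct points of $S$ satisfies
\begin{equation}\label{e:packing}
\|u\|^2\ge\max\{1,\ \sigma\|\pi u\|_\infty,\ \|\pi u\|_1/\sigma\}.
\end{equation}
If $\ell\ge2$ is a power of two and $D^2\ge Cm\ell^2(R+\sigma)^2(R+\sqrt j/\sigma)^2$, then $\Err\ge\frac12mj\log_2\ell$.
\end{claim}
\begin{proof}
Divide $[\sigma/16,\sigma/8]$ into $\ell$ equal intervals. For $v\in S$ and $i\le j$, let $\theta_{v,i}$ be the midpoint of an independent, uniformly random interval. Put $X=R+\sigma$. Give each $v\in S$ two labels, with the following affine scores on $\R^n$:
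\[
f_{v,0}(\xi)=RX+\ip{v,\xi}-\tfrac12\|v\|^2,\qquad
f_{v,1}(\xi)=f_{v,0}(\xi)+\frac1{256}\Big(\sum_{i\le j}\frac{\xi_i-v_i}{\theta_{v,i}}-1\Big).
\]
All remaining labels have score $0$.

Consider a point $\xi=v+te_i$, where $i\le j$ and $t$ is an endpoint of one of the intervals. Then $f_{v,0}(\xi)\ge1$. For $v'\ne v$ and $u=v-v'$, (\ref{e:packing}) gives
\begin{align*}
f_{v,0}(\xi)-f_{v',0}(\xi)&=\tfrac12\|u\|^2+tu_i\ge\tfrac38\|u\|^2,\\
|f_{v',1}(\xi)-f_{v',0}(\xi)|&\le\tfrac1{256}\big(16\|\pi u\|_1/\sigma+3\big)\le\tfrac18\|u\|^2 .
\end{align*}
So every label not belonging to $v$ scores at least $\frac14$ below $f_{v,0}(\xi)$. Also,
\[
f_{v,1}(\xi)-f_{v,0}(\xi)=\frac{t-\theta_{v,i}}{256\,\theta_{v,i}},
\]
which has absolute value at least $2^{-10}/\ell$. The winning label at $\xi$ thus has margin at least $2^{-10}/\ell$, and it tells exactly whether $t>\theta_{v,i}$.

Represent $\xi$ by the instance $(\xi,X)/2X\in B^d$. Represent a score $\ip{a,\xi}+\beta$ by the row $2^{11}\ell X\cdot(a,\beta/X)$. The margins become at least $1$. Both $\|a\|$ and $|\beta|/X$ are at most $2R+\sqrt j/\sigma$, so the matrix lies in $\cw$. The adversary performs a binary search for each $\theta_{v,i}$. Each of the resulting $mj\log_2\ell$ labels is uniform on two values given the past.
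\end{proof}

A $1$-separated set of $m$ points in $\R^n$ fits in a ball of radius $m^{1/n}$. At the cost of a constant factor in the radius, we can have a much stronger separation. The construction is in the spirit of the multilevel packings of Leech and Sloane (1971).

\begin{claim}\label{c:code}
For all integers $m,n\ge1$, the ball of radius $Cm^{1/n}$ in $\R^n$ contains $m$ points whose differences satisfy $\|u\|^2\ge\sqrt n\,\|u\|_\infty$.
\end{claim}
\begin{proof}
For $i\ge0$ let $\gamma_i=2^{-1-i/3}$. By the Gilbert--Varshamov bound there is a code $\mathcal C_i\subseteq\{0,1\}^n$ with distance at least $\gamma_in$ and at least $2^{n(1-H(\gamma_i))}$ words, where $H$ is the binary entropy. The sum $\kappa=\sum_iH(\gamma_i)$ is finite. Let $s_0=1$ and $s_{i+1}=(2+\gamma_i)s_i$. Since $\sum_i\gamma_i<\infty$, we have $2^i\le s_i\le C2^i$. Let $h=\lceil\kappa+\frac1n\log_2m\rceil$, and consider the points
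\[
\sum_{i<h}(s_{i+1}-s_i)\,q_i,\qquad q_i\in\mathcal C_i .
\]
There are at least $2^{n(h-\kappa)}\ge m$ choices of the words, and the points lie in $[0,s_h]^n$.

Take two choices, let $i$ be the largest index at which they differ, and let $u$ be the difference of the points. Then $\|u\|_\infty\le s_{i+1}\le3s_i$. Level $i$ contributes $\pm(1+\gamma_i)s_i$ to at least $\gamma_in$ coordinates of $u$. The lower levels contribute at most $s_i$ in absolute value to each coordinate. Hence
\[
\|u\|^2\ge\gamma_in(\gamma_is_i)^2\ge\frac{ns_i}8\ge\frac n{24}\|u\|_\infty .
\]
In particular the points are distinct. Multiply them by $24/\sqrt n$.
\end{proof}

Since $\sqrt n\|u\|_\infty\ge\|u\|\ge\|u\|_1/\sqrt n$, these points satisfy (\ref{e:packing}) with $j=n$ and $\sigma=\sqrt n$.

Let $\mu=\min\{k,\Lambda_*\}$. For an integer $1\le m\le\mu$ we choose $S$ as follows.
\begin{itemize}
\item If $\mu\ge d^{n/2}$ or $d\le10$, use Claim~\ref{c:code}, with $j=n$, $\sigma=\sqrt n$ and $R=C\mu^{1/n}$. Here $\sigma\le3\mu^{1/n}$.
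\item Otherwise take a $1$-separated set in $\{0\}^j\times RB^{n-j}$, with $R=\sigma=\mu^{1/(n-j)}$. If $\mu\le d^{n/8}$, choose $j=\lfloor n/2\rfloor$, so that $R^4\le d$. If $d^{n/8}<\mu<d^{n/2}$, choose $j=\lfloor n/\ln d\rfloor$. Then $\frac n{n-j}\le1+\frac2{\ln d}$, so that $R^4\le e^4\mu^{4/n}$.
\end{itemize}
We have $j=\Omega(d)$, except in the last subcase, where $j=\Omega(d/\log d)$. In every case
\[
(R+\sigma)^2(R+\sqrt j/\sigma)^2\le C(\mu^{4/n}+d)\le2CD^2/\Lambda_* ,
\]
because $D^2=\Lambda^{1+4/n}\ge\Lambda_*\mu^{4/n}$ and $D^2\ge\Lambda_*d$. By Claim~\ref{c:search} there is a constant $C_2\ge1$ such that
\[
\Err\ge\tfrac12mj\log_2\ell\qquad\text{whenever }m\le k/2\text{ and }C_2m\ell^2\le\Lambda_* .
\]

Suppose that $\Lambda_*\ge4C_2$. Take $m=\lfloor\min\{k/2,\Lambda_*/(4C_2)\}\rfloor$ and the largest admissible power of two $\ell\ge2$. If $\Lambda_*\le2C_2k$, then $m=\Omega(\Lambda_*)$. Otherwise $m\ge k/3$ and $\Lambda_*/k\le2C_2\ell^2$. Either way $m\log_2\ell=\Omega(k\ln(1+\Lambda_*/k))$, and $\Err=\Omega(jU/d)$, as required.

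Finally, if $\Lambda_*<4C_2$, then $U\le d\Lambda_*=O(\min\{d,D^2\})$. In this case random labels on $\min\{d,\lfloor D^2\rfloor\}$ standard basis vectors force $\Omega(U)$ mistakes.

\subsection{Corollary \ref{t:price}}
Suppose that $d\ge\ln k$, and put $t=D^2/(kd)$. By (\ref{e:gamma}), $M=\Theta(\Gamma)$. Since $k\le e^d$, the exceptional range of Theorem~\ref{t:full} occurs only for bounded $d$, so $\Err=\Theta(U)$. With $\alpha=\frac{d-1}{d+3}$ we have $\Lambda/k\ge e^{-4}t^\alpha$ and $\ln(1+t^\alpha)\ge\alpha\ln(1+t)$. Hence $U=\Theta(kd\ln(1+t))$. For $D^2\le k^5d$ we obtain
\[
\frac{\BErr}{\Err}=\Theta\left(\frac k{\ln k}\cdot\frac{\ln(1+t\ln k)}{\ln(1+t)}\right),
\]
which gives the first two cases. In the third case $D^2=\Lambda^{1+4/n}\ge\Lambda d^2$, so $\Lambda_*=\Lambda$. Then $\Err=\Theta(d\Lambda)$ and $\BErr=\Theta(k\Lambda)$.

\section{Conclusion and future work}
The bandit error rate of multiclass linear separators is now known, up to a constant factor, on the whole range between the two lower bounds of DH. It is controlled by the number of labels that can be active at once, and by the number of parameters.

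Some logarithmic gaps remain in our bounds. Theorem~\ref{t:full} leaves a factor of $\log d$ in one range. Theorem~\ref{t:list} leaves a factor of $\log k$ with lists, and of $\sqrt{\log(kT)}$ in the agnostic case. For $D^2>k^5d$, our bandit bounds are $\Omega(k^2d)$ and $O(k^2d\log_k(D^2/d))$. They match as long as $D^2/d$ is at most a fixed power of $k$, and we make no claim of tightness beyond that.

Our algorithms enumerate exponentially many candidates. In fixed dimension, with full information and an unbounded number of labels, can $O(D^{2(d-1)/(d+3)})$ mistakes be achieved in time polynomial in $D$?

\begin{thebibliography}{99}\small
\bibitem{} S. Arya, G. D. da Fonseca and D. M. Mount. Economical convex coverings and applications. \emph{SODA}, 2023.
\bibitem{} P. Auer, N. Cesa-Bianchi, Y. Freund and R. E. Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM J. Comput.}, 32, 2002.
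\bibitem{} P. Auer and P. M. Long. Structural results about on-line learning models with and without queries. \emph{Machine Learning}, 36, 1999.
\bibitem{} S. Ben-David, D. P\'al and S. Shalev-Shwartz. Agnostic online learning. \emph{COLT}, 2009.
\bibitem{} A. Beygelzimer, D. P\'al, B. Sz\"or\'enyi, D. Thiruvenkatachari, C.-Y. Wei and C. Zhang. Bandit multiclass linear classification: efficient algorithms for the separable case. \emph{ICML}, 2019.
\bibitem{} J. Bourgain and V. D. Milman. New volume ratio properties for convex symmetric bodies in $\R^n$. \emph{Invent. Math.}, 88, 1987.
\bibitem{} E. M. Bronshtein. $\epsilon$-entropy of convex sets and functions. \emph{Siberian Math. J.}, 17, 1976.
\bibitem{} E. M. Bronshtein and L. D. Ivanov. The approximation of convex sets by polyhedra. \emph{Siberian Math. J.}, 16, 1975.
\bibitem{} G. Carlier. Fenchel--Young inequality with a remainder and applications to convex duality and optimal transport. \emph{SIAM J. Optim.}, 33, 2023.
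\bibitem{} A. Daniely and T. Helbertal. The price of bandit information in multiclass online classification. \emph{COLT}, 2013. Theorem numbers refer to arXiv:1302.1043.
\bibitem{} A. Daniely, S. Sabato, S. Ben-David and S. Shalev-Shwartz. Multiclass learnability and the ERM principle. \emph{COLT}, 2011.
\bibitem{} R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. \emph{J. Approx. Theory}, 10, 1974.
\bibitem{} Y. Filmus, S. Hanneke, I. Mehalel and S. Moran. Bandit-feedback online multiclass classification: variants and tradeoffs. \emph{NeurIPS}, 2024. arXiv:2402.07453.
\bibitem{} J. Geneson. A note on the price of bandit feedback for mistake-bounded online learning. arXiv:2101.06891, 2021.
\bibitem{} S. M. Kakade, S. Shalev-Shwartz and A. Tewari. Efficient bandit algorithms for online multiclass prediction. \emph{ICML}, 2008.
\bibitem{} J. Leech and N. J. A. Sloane. Sphere packings and error-correcting codes. \emph{Canad. J. Math.}, 23, 1971.
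\bibitem{} N. Littlestone and M. K. Warmuth. The weighted majority algorithm. \emph{Inform. and Comput.}, 108, 1994.
\bibitem{} P. M. Long. New bounds on the price of bandit feedback for mistake-bounded online multiclass learning. \emph{Theoret. Comput. Sci.}, 808, 2020.
\bibitem{} C. A. Rogers and G. C. Shephard. The difference body of a convex body. \emph{Arch. Math.}, 8, 1957.
\end{thebibliography}

\end{document}
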